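# A Staircase for Private Gradient Aggregation: How Far Compression and Noisy Sums Can Go

Claude

*Autonomous unpublished manuscript*

## Abstract

DataLens (Wang et al., CCS 2021) aggregates the gradients of $N$ teachers by compressing them, summing the messages, and adding Gaussian noise. When the teachers vote for the same $k$ coordinates, about $\sqrt{k/\rho}$ teachers suffice at Rényi privacy budget $\rho$. We study this design when the teachers agree only approximately. Each gradient lies within distance $r$ of an unknown $B$-bit codeword, in a norm that is Euclidean up to a factor $\Delta$. The output must lie within $Cr$ of that codeword.

For every fixed non-integer $C>1$, an adaptive, computationally unbounded sequence of noisy sums succeeds with
$$N=O\big(\Delta^{1/\lfloor C\rfloor}\sqrt{B/\rho}\big)$$
teachers. In the high-noise regime $\rho N\le1$, this is optimal for noisy sums in the worst case, up to a factor $O(\sqrt{\log\Delta})$, provided $\Delta$ is large and $B\ge2\log_2\Delta$. The exponent therefore jumps at the integers. The hard instance consists of top-$k$ votes under an earth mover's norm, and the lower bound allows arbitrary encoders and any number of rounds. For $C>2$, private selection solves the same instance with only logarithmic overhead.

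## 1 Introduction

The PATE framework [2] trains teachers on disjoint parts of a sensitive dataset and releases a private aggregate of their answers. The number of teachers is its main cost, since more teachers leave less data for each one.

DataLens [1] applies this framework to gradients. In its aggregator TopAgg, each teacher reduces its gradient to $k$ signed votes. The votes are summed, perturbed with Gaussian noise, and thresholded. The sum has sensitivity $2\sqrt k$, so a coordinate with broad support survives the noise once $N$ is of order $\sqrt{k/\rho}$, up to logarithms. Wang et al. present this as a case of a broader principle: techniques that save communication can also save privacy.

Their aggregator needs teachers to vote for the *same* coordinates. Yet two teachers who vote for neighboring pixels may give nearly the same advice while sharing no coordinate. Such agreement is naturally measured by a norm, which need not be Euclidean. This leads to our question: *If the teachers nearly agree on a compressible vector, how many teachers does the best compress-and-sum aggregator need?*

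Two baselines are available. The exponential mechanism [3] selects among $2^B$ codewords in any norm, but its guarantee needs a number of teachers linear in $B$. Euclidean methods have square-root costs [4, 5, 6], but passing to a Euclidean norm loses a factor $\Delta$, which can be $\sqrt d$ in dimension $d$. We show that tolerating slightly more than $t$ times the teachers' disagreement reduces this loss to $\Delta^{1/t}$. In the high-noise regime, noisy sums cannot improve this exponent.

**Technical Contributions.**

- We prove a lower bound for all aggregators built from noisy sums. For top-$k$ votes in a suitable earth mover's norm, error $Cr$ requires $\Omega\big(\sqrt{k/\rho}\,(d/k)^{1/(2\lfloor C\rfloor)}\big)$ teachers, when $C\ge1$ is fixed, $d/k$ is large, and $\rho N\le1$. A polynomial overhead is also necessary for some codebooks in $\ell_\infty$ (Theorem 2).
- We construct an aggregator, SpecAgg, that attains the matching exponent for every norm, every codebook, and every non-integer $C>1$. It is adaptive and is not computationally efficient (Theorem 1 and Corollary 3).
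- We show that, for $C>2$, private selection avoids the polynomial overhead on our top-$k$ instance (Theorem 4).

## 2 Preliminaries

### 2.1 Differential Privacy

A mechanism has *budget* $\rho$ if it satisfies $(\alpha,\alpha\rho)$-Rényi differential privacy for every $\alpha>1$. This is also called $\rho$-zCDP. We use the following facts [7, 8].

- Budgets add under composition and are preserved by post-processing.
- Adding $\mathcal N(0,\sigma^2I)$ to a function of $\ell_2$ sensitivity $s$ has budget $s^2/(2\sigma^2)$.
- An $\varepsilon$-DP mechanism has budget $\varepsilon^2/2$.

### 2.2 Gradient Compression and Norms

We describe a $B$-bit compressor by its *codebook*, a set $S\subset\mathbb R^d$ with $|S|\le2^B$, where $B\ge1$. For top-$k$ sign compression, $B=O(k\log(2d/k))$.

We write $|\cdot|$ for the standard Euclidean norm. A norm $\|\cdot\|$ is *$\Delta$-Euclidean* if some inner product norm $|\cdot|_E$ satisfies
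$$\|x\|\le|x|_E\le\Delta\|x\|\qquad\text{for all }x.$$
By John's theorem [9], every norm on $\mathbb R^d$ is $\sqrt d$-Euclidean.

## 3 Threat Model & Method Overview

### 3.1 Threat Model and Goal

Teacher $i$ holds a gradient $g_i\in\mathbb R^d$. Neighboring inputs differ in one teacher. Privacy must hold on all inputs, while accuracy is required only when the teachers agree. We scale the disagreement radius to $r=1$.

**Definition 1 (Distortion).** An *instance* is a tuple $(z,g_1,\dots,g_N)$ with $z\in S$ and $\|g_i-z\|\le1$ for all $i$. An aggregator is not given $z$. It has *distortion* $C$ if, on every instance, its output $y\in\mathbb R^d$ satisfies $\|y-z\|\le C$ with probability at least $2/3$.

**Definition 2 (Sum Aggregator).** A *sum aggregator* runs for a finite number $T$ of rounds. In round $s$, it uses a public random seed and the earlier releases to choose a noise level $\sigma_s$ and encoders $\phi_{s,i}$. The encoders take values in a Euclidean unit ball of any finite dimension. It then releases
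$$Y_s=\sum_{i=1}^N\phi_{s,i}(g_i,\omega_i)+\mathcal N(0,\sigma_s^2I),$$
where the $\omega_i$ are the teachers' independent private coins. We require $\sum_s2/\sigma_s^2\le\rho$ on every run, and call $\rho$ the budget. The output is any function of the seed and the releases.

After rescaling by $\sqrt k$, TopAgg is a one-round sum aggregator with $\rho=2k/\sigma^2$. This is the accounting in [1, Theorem 3]. Definition 2 also allows arbitrary clipping, quantization, projection, sketching, and decoding.

Our lower bound concerns the regime $\rho N\le1$. This regime is natural because $\rho$ is the budget of one call, and training makes many calls. For example, the MNIST configuration of [1] at $\varepsilon=1$ has $k=200$, $\sigma=5000$ and $N=4000$, so $\rho N=0.064$.

### 3.2 Method Overview

Both bounds come from a random walk that alternates between codewords and teacher gradients. Each step has length at most one.

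SpecAgg maintains a posterior distribution on instances. If the associated walk mixes slowly, some noisy sum is informative about the codeword, and there are only $B$ bits to learn. If it mixes quickly, the expected position after $t$ steps hardly depends on the starting codeword. That position is an answer with error about $t$.

For the lower bound, the walk runs on a Ramanujan graph whose balls of radius $t$ cover a small fraction of the vertices. Noisy sums reveal little about the codeword, and without such information every answer has error about $t+1$ or more.

## 4 SpecAgg: Aggregation in Every Norm

### 4.1 The Algorithm

Let $(Z,G)$ be a finitely supported pair of random vectors. Define its *signal* by
$$v(Z,G)=\max_{|\phi|\le1}\ \mathbb E\,\big|\mathbb E[\phi(G)\mid Z]-\mathbb E\phi(G)\big|^2 .$$
The maximum is over maps into a Euclidean unit ball. Dimension $|\operatorname{supp}G|$ suffices.

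Fix an integer $t\ge1$ and $\gamma\in(0,1/5]$, and set
$$v_0=\tfrac14\gamma^7\Delta^{-2/t},\qquad T=\lceil4B/(\gamma v_0)\rceil .$$

Call two gradients equivalent if the same codewords lie within distance one of each. Every teacher first replaces its gradient by a fixed representative of its class. This maps instances to instances and leaves only finitely many of them.

**Algorithm 1 (SpecAgg for a public prior on instances).** For $s=1,\dots,T$:

1. Compute the posterior law of $(Z,g_1,\dots,g_N)$. Let $G$ be the gradient of a uniformly random teacher.
2. If $v(Z,G)\le v_0$, stop and output the point $y$ of Lemma 1 below.
3. Otherwise, take $\phi$ attaining $v(Z,G)$ and release $\sum_i\phi(g_i)+\mathcal N(0,N^2I)$.

If the algorithm never stops, it outputs $0$. Ties are broken measurably. The proof of Theorem 1 removes the need for a prior.

### 4.2 Differential Privacy Analysis

Each sum has sensitivity at most $2$, and each encoder depends only on public information. The budget is therefore at most $2T/N^2$ on all inputs, whether or not the teachers agree.

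### 4.3 Accuracy Analysis

**Lemma 1 (Weak Signal Implies Concentration).** Suppose the norm is $\Delta$-Euclidean, $\|Z-G\|\le1$ almost surely, and $v(Z,G)\le v_0$. Then some $y\in\mathbb R^d$ satisfies $\Pr[\|Z-y\|>t+\gamma]\le4\gamma$.

*Proof Sketch.* After discarding probability $3\gamma$, the alternating walk has second singular value at most $\frac12\gamma^2\Delta^{-1/t}$. Its first $t$ steps move by at most $t$, and contract fluctuations enough to cancel the factor $\Delta$. Appendix A.1 gives the full proof.

**Lemma 2 (Strong Signal Gives Information).** The release $Y$ in Step 3 satisfies $I(Z;Y)\ge v(Z,G)/4$ under the current posterior.

*Proof.* Let $\bar Y=Y/N$. This is a random vector of length at most one plus independent standard Gaussian noise. By Hoeffding's lemma,
$$\ln\mathbb E\,e^{\langle\theta,\bar Y-\mathbb E\bar Y\rangle}\le|\theta|^2\qquad\text{for all }\theta.$$
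Put $\mu_z=\mathbb E[\bar Y\mid Z=z]-\mathbb E\bar Y$. The variational formula for relative entropy, with $\theta=\mu_z/2$, gives
$$\mathrm{KL}(P_{\bar Y\mid z}\,\|\,P_{\bar Y})\ge\langle\theta,\mu_z\rangle-|\theta|^2=|\mu_z|^2/4 .$$
Average over $z$ and use $\mathbb E|\mu_Z|^2=v(Z,G)$. ∎

**Theorem 1 (Upper Bound).** Fix a $\Delta$-Euclidean norm, a $B$-bit codebook, an integer $t\ge1$, and $\gamma\in(0,1/5]$. If
$$N\ge6\gamma^{-4}\Delta^{1/t}\sqrt{B/\rho},$$
then some sum aggregator with budget $\rho$ satisfies $\Pr[\|y-z\|\le t+\gamma]\ge1-5\gamma$ on every instance.

*Proof.* We have $T\le17\gamma^{-8}\Delta^{2/t}B$, so $2T/N^2\le\rho$.

Fix a prior and draw the instance from it. Let $p$ be the probability that Algorithm 1 never stops. By the chain rule and Lemma 2,
$$B\ln2\ge I(Z;\text{transcript})\ge pTv_0/4 .$$
Thus $p\le\gamma\ln2$. Whenever the algorithm stops, its posterior failure probability is at most $4\gamma$ by Lemma 1. Its average failure probability is therefore at most $(4+\ln2)\gamma$.

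Now associate with each $T$-round sum aggregator of noise level $N$ its vector of failure probabilities, indexed by the finitely many instances. Early stopping is simulated by zero encoders. These vectors form a convex set, because the public seed can mix aggregators. For every prior, the set contains a vector whose average is at most $(4+\ln2)\gamma$. By the minimax theorem, its closure contains a vector with all entries at most $(4+\ln2)\gamma$. Hence the set itself contains a vector with all entries at most $5\gamma$. ∎

Taking $\gamma=1/15$ and $t=\max\{1,\lceil\ln\Delta\rceil\}$ gives a general form of the compression principle. In every norm on $\mathbb R^d$, every $B$-bit codebook can be aggregated by $O(\sqrt{B/\rho})$ teachers, rounded up to an integer, with distortion at most $\frac12\ln d+2$.

## 5 Lower Bounds for Top-$k$ Aggregation

### 5.1 Setup

For every $m$ and every $D\ge3$, there is a $D$-regular bipartite multigraph with $m$ vertices on each side whose nontrivial adjacency eigenvalues are at most $2\sqrt{D-1}$ in absolute value [10]. Fix such a graph, with sides $L,R$ and vertex set $V=L\cup R$.

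Write $v\sim z$ for the other end of a uniformly random edge at $z$, and let $Af(z)=\mathbb E_{v\sim z}f(v)$. The operator $A$ and its adjoint contract mean-zero functions in $L^2$ by the factor $\lambda=2/\sqrt D$.

Given an integer $t\ge1$, define a truncated earth mover's norm on $\mathbb R^V$:
$$\|a\|_W=\max\big\{\langle h,a\rangle:\ h\text{ is 1-Lipschitz in graph distance},\ \|h\|_\infty\le t+1\big\}.$$
Let $d=2mk$. Split $g\in\mathbb R^d$ into $k$ blocks $g^{(j)}\in\mathbb R^V$, and set
$$\|g\|=\Big(\frac1k\sum_{j=1}^k\|g^{(j)}\|_W^2\Big)^{1/2}.\tag{1}$$
John's theorem, applied to each block, shows that this norm is $\sqrt{d/k}$-Euclidean.

The codebook $S$ consists of the $0/1$ vectors with exactly one $1$ in each block. These are top-$k$ votes, and $B=k\log_2(d/k)$.

### 5.2 Main Results

**Theorem 2 (Lower Bound).** For every $C\ge1$ there are $c>0$ and $m_0$ such that the following holds for all $k\ge1$ and $m\ge m_0$, with $d=2mk$.

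(a) Let $t=\lfloor C\rfloor$. For a suitable degree $D$, every sum aggregator with budget $\rho$ and distortion $C$ for the norm (1) and the codebook $S$ has
$$N\ge\min\Big\{\frac1\rho,\ c\sqrt{\frac k\rho}\Big(\frac dk\Big)^{1/(2t)}\Big\}.\tag{2}$$

(b) For the $\ell_\infty$ norm on $\mathbb R^d$ and some codebook with $B=k\log_2(d/k)$, the bound (2) holds with $t=\lfloor2C\rfloor$.

*Proof Sketch.* Choose a hidden vertex in each block, and let every teacher vote for a random neighbor of it. When $\rho N\le1$, the Gaussian noise masks the difference between each sum and its expectation. An encoder's variance is shared among the blocks, so a typical block receives total variance $O(\rho N^2/k)$, measured in units of the noise.

The main step shows that learning about one block requires variance $\Omega(D)$, even with adaptive encoders. The difficulty is that an encoder's variance is controlled only at the true hidden vertex. We therefore track the candidates whose variance is still small, and prune them to a subgraph that retains expansion. Appendices A.2–A.4 give the full proof.

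Let $E(B,\Delta,C)$ be the infimum of the numbers $E$ with the following property: whenever $\rho N^2\ge E$, every $\Delta$-Euclidean norm and $B$-bit codebook admit a sum aggregator with $N$ teachers, budget $\rho$, and distortion $C$.

**Corollary 3 (The Staircase).** Fix a non-integer $C>1$. For all sufficiently large $\Delta$ and all $B\ge2\log_2\Delta$,
$$c_1\,\frac{B\,\Delta^{2/\lfloor C\rfloor}}{\log\Delta}\ \le\ E(B,\Delta,C)\ \le\ c_2\,B\,\Delta^{2/\lfloor C\rfloor},$$
where $c_1,c_2>0$ depend only on $C$. The lower bound is witnessed by pairs with $\rho N\le1$.

*Proof.* For the upper bound, use Theorem 1 with $t=\lfloor C\rfloor$ and $\gamma=\min\{C-t,1/15\}$. For the lower bound, use Theorem 2(a) with $m=\lfloor\Delta^2/2\rfloor$ and $k=\lfloor B/\log_2(2m)\rfloor$. Any value of $\rho N^2$ can be realized with $\rho N<1$ by taking $N$ large. ∎

### 5.3 Discussion: Is the Overhead Caused by Privacy?

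For $C>2$, the overhead in Theorem 2(a) comes from paying for the whole noisy sum. A mechanism that releases only one selected vertex per block avoids it.

**Theorem 4 (Separation).** For the norm (1), the codebook $S$, and any $\gamma\in(0,1)$, a mechanism with budget $\rho$ achieves distortion $2+\gamma$ whenever
$$N\ge c_3\,t\,\gamma^{-1}\sqrt{k/\rho}\,\ln(d/k),$$
where $c_3$ is an absolute constant.

*Proof.* Let $M=2(t+1)$, which bounds $\|e_u-e_v\|_W$ for all vertices $u,v$. In block $j$, assign vertex $v$ the loss
$$\ell_j(v)=\frac1N\sum_i\min\{\|g_i^{(j)}-e_v\|_W,\,M\}.$$
This loss has sensitivity at most $M/N$. Select $y_j$ by the exponential mechanism with $\varepsilon=\sqrt{2\rho/k}$, so that the total budget is $\rho$.

Let $\xi_j=\ell_j(y_j)-\min_v\ell_j(v)$. The standard guarantee [3] is
$$\Pr\Big[\xi_j>\frac{2M}{N\varepsilon}\big(\ln(2m)+u\big)\Big]\le e^{-u}\qquad(u\ge0).$$
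For large enough $c_3$, this gives $\mathbb E\xi_j^2\le\gamma^2/3$.

Let $z_j$ be the vertex of $z$ in block $j$. The triangle inequality for the truncated metric gives $\|e_{y_j}-e_{z_j}\|_W\le2\ell_j(z_j)+\xi_j$. By Minkowski's inequality, the total error is at most
$$\frac2N\sum_i\|g_i-z\|+\Big(\frac1k\sum_j\xi_j^2\Big)^{1/2}.$$
By Markov's inequality, this is at most $2+\gamma$ with probability at least $2/3$. ∎

Thus, for fixed $C>2$ and $\rho\le k^{-1}(d/k)^{-1/\lfloor C\rfloor}$, selection has overhead logarithmic in $d/k$ on this instance. Every sum aggregator has overhead polynomial in $d/k$.

## 6 Related Work

*Private Aggregation.* DataLens [1] and multi-winner PATE [11] aggregate vectors of votes. FriendlyCore [5] and private geometric median algorithms [6] give square-root dependence on the dimension for clustered Euclidean data. The projection mechanism [4] exploits a finite data universe for Euclidean error. Private multiplicative weights [12] gives square-root dependence on the logarithm of the universe size, with an additional logarithmic dependence on the number of queries. Our entropy argument follows the same principle of bounded progress. It uses only Gaussian sums, and does not depend on the number of functionals that define the norm.

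*Compression and Privacy.* Chen et al. [13] study the joint tradeoff among communication, privacy, and Euclidean mean estimation error. Ghazi et al. [14] give nearly tight Euclidean bounds for sparse data. Mean estimation in general norms has been studied with statistical queries [15]. These works measure error against a bound on the inputs. We measure it against the teachers' disagreement, which is what produces the integer thresholds.

*Spectral Methods in Normed Spaces.* The geometric idea in Lemma 1 comes from Naor's theorem that expanders do not embed well in low-dimensional normed spaces [16]. In particular, we borrow the argument that combines powers of a Markov operator with John's theorem; see [17]. Andoni et al. [18] use nonlinear spectral gaps to build data-dependent partitions for nearest neighbor search. Matoušek [19] proved the earlier tradeoff between dimension and embedding distortion.

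The weights in Appendix A.1 are a finite form of Pietsch factorization. Our lower bound uses two further established ideas: pruning an expander after deletions [20], and proving a direct sum by conditioning on the other coordinates [21].

## 7 Conclusion

Compression yields square-root private aggregation in every norm, at logarithmic distortion. At fixed non-integer distortion $C>1$, the worst-case overhead of noisy sums in the high-noise regime is $\Delta^{1/\lfloor C\rfloor}$, up to a factor $O(\sqrt{\log\Delta})$. Top-$k$ votes already attain this worst case.

We have not settled integer values of $C$, the lower bound for $\rho N>1$, or efficient implementations of SpecAgg. We also leave open whether unrestricted private mechanisms can achieve constant distortion with about $\sqrt{B/\rho}$ teachers for every norm and codebook.

## A Proofs

### A.1 Proof of Lemma 1

Let $P(z,x)$ be the law of $(Z,G)$, with marginals $p(z)$ and $\pi(x)$.

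**Step 1: Dual weights.** Define the positive semidefinite matrix
$$\Sigma_{xx'}=\operatorname{Cov}\big(P(x\mid Z),P(x'\mid Z)\big).$$
Passing to the Gram matrix of $\phi$ gives
$$v(Z,G)=\max\{\langle\Sigma,M\rangle:\ M\succeq0,\ M_{xx}\le1\text{ for all }x\}.$$
This program is strictly feasible. By semidefinite duality, there are $w_x\ge0$ with $\sum_xw_x\le v_0$ and $\Sigma\preceq\operatorname{diag}(w)$.

Call $x$ *heavy* if $w_x>v_0\pi(x)/\gamma$. The heavy points have total probability at most $\gamma$. If a real function $h$ vanishes on them, then
$$\operatorname{Var}(\mathbb E[h(G)\mid Z])\le\sum_xw_xh(x)^2\le(v_0/\gamma)\,\mathbb Eh(G)^2.$$
Hence, for every real function $a$,
$$|\operatorname{Cov}(a(Z),h(G))|\le\sqrt{v_0/\gamma}\ \sqrt{\mathbb Ea(Z)^2\ \mathbb Eh(G)^2}.\tag{3}$$

**Step 2: Pruning.** View $P$ as a weighted bipartite graph. Delete the heavy points. Then repeatedly delete any vertex, on either side, whose remaining weighted degree is less than $\gamma$ times its original degree. These later deletions remove weight at most $\gamma$ per side. So weight at least $1-3\gamma>0$ survives, and the surviving degrees satisfy $p'\ge\gamma p$ and $\pi'\ge\gamma\pi$.

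Consider the matrix
$$\frac{P(z,x)-p(z)\pi(x)}{\sqrt{p'(z)\pi'(x)}},$$
indexed by the surviving vertices. By (3), its operator norm is at most
$$\mu:=\sqrt{v_0/\gamma^3}=\tfrac12\gamma^2\Delta^{-1/t}.$$
It differs by a rank-one matrix from $P(z,x)/\sqrt{p'(z)\pi'(x)}$. The latter matrix therefore has second singular value at most $\mu$. Its top singular value is $1$, corresponding to constant functions. Thus each step of the random walk on the surviving graph contracts mean-zero functions in $L^2$ by the factor $\mu$. The same holds for functions with values in an inner product space.

**Step 3: Walking $t$ steps.** Let $X_0,X_1,\dots\in\mathbb R^d$ be this walk, started on the $Z$ side with law proportional to $p'$. Put $M_s=\mathbb E[X_s\mid X_0]$ and $\widetilde M_s=M_s-\mathbb EX_s$. Every step has length at most one, so $\|X_0-M_t\|\le t$.

Let $b_s(x)=\mathbb E[X_{s+1}-X_s\mid X_s=x]$. Then $|b_s|_E\le\Delta$ and
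$$\widetilde M_{s+1}-\widetilde M_s=\mathbb E\big[b_s(X_s)-\mathbb Eb_s(X_s)\mid X_0\big].$$
With respect to $|\cdot|_E$, this difference has $L^2$ norm at most $\mu^s\Delta$. Also $\widetilde M_s\to0$, because the graph is finite and $\mu<1$. Summing over $s\ge t$ gives
$$\big(\mathbb E|\widetilde M_t|_E^2\big)^{1/2}\le\frac{\mu^t\Delta}{1-\mu}\le\gamma^2 .$$

Take $y=\mathbb EX_t$. Then $\|X_0-y\|\le t+|\widetilde M_t|_E$, which exceeds $t+\gamma$ with probability at most $\gamma^2$. Restoring the deleted weight gives failure probability at most $3\gamma+\gamma^2\le4\gamma$. ∎

### A.2 One Block

Throughout, $\mathbb E_z$ and $\mathbb E_v$ denote uniform averages over $L$ and $R$.

Consider an experiment with an unknown $z\in L$. In round $s\le T$, a vector-valued function $f_s$ on $R$ is chosen from the earlier observations. The next observation is $Af_s(z)+\mathcal N(0,I)$. Define the *cost* of round $s$ at $z$ by
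$$c_s(z)=\mathbb E_{v\sim z}|f_s(v)-Af_s(z)|^2 .$$
Let $P_z$ be the law of the transcript, and let $\bar c=\mathbb E_z\mathbb E_{P_z}\sum_sc_s(z)$.

**Lemma 3.** Suppose $\lambda^2\le1/96$. For every $K>0$, there is a law $Q$, not depending on $z$, such that
$$\mathbb E_z\,\mathrm{TV}(P_z,Q)\le72\lambda\sqrt K+16\bar c/K+6\lambda^2 .$$

*Proof.* **Step 1: A shrinking core.** Fix a transcript and let
$$O_s=\{z\in L:\ c_1(z)+\dots+c_s(z)>K\}.$$
These sets increase with $s$, and $O_s$ is determined before observation $s$. Call round $s$ *regular* if $|O_s|\le m/8$. The regular rounds form an initial segment.

In a regular round, start with $U=O_s$ and repeat the following until nothing changes:

- Let $W\subseteq R$ consist of the vertices with more than half of their edges into $U$.
- Add to $U$ every vertex of $L$ with more than half of its edges into $W$.

Suppose $|U|\le m/4$. The fraction of edges from a uniform $v\in R$ into $U$ has mean at most $1/4$ and variance at most $3\lambda^2/16$. Chebyshev's inequality gives $|W|\le3\lambda^2m$. Hence at most $6\lambda^2m\le m/16$ vertices have more than half of their edges into $W$. Since $W$ only grows, induction shows that $|U|\le m/8+m/16$ throughout.

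Write $U_s,W_s$ for the final sets, and call $J_s=L\setminus U_s$ the *core*. In irregular rounds, put $J_s=\emptyset$. The construction is monotone in $O_s$. Thus $J_s$ decreases with $s$, and $W_s$ increases over the regular rounds.

Let $q_s(z)$ be the fraction of edges from $z$ into $W_s$. Let $q(z)$ be its value in the last regular round, or zero if there is none. In every regular round,
$$q_s\le q,\qquad q_s\le\tfrac12\text{ on }J_s,\qquad\mathbb E_zq(z)\le3\lambda^2.\tag{4}$$

**Step 2: The signal on the core is small.** In a regular round, let $\bar f_s$ be the average of $f_s$ over $R\setminus W_s$. In other rounds, put $\bar f_s=0$. Let $u_s=Af_s-\bar f_s$, and define
$$\mathcal U_s=\mathbb E_z\big[1_{J_s}|u_s|^2\big],\qquad\mathcal C_s=\mathbb E_z\big[1_{J_s}c_s\big],\qquad\mathcal B_s=\mathbb E_z\big[1_{J_s}\,q\,c_s\big].$$

Fix a regular round and let $h=(f_s-\bar f_s)1_{R\setminus W_s}$, which has mean zero. Every vertex of $R\setminus W_s$ sends at least half of its edges into $J_s$. Therefore
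$$\tfrac12\,\mathbb E_v|h(v)|^2\le\mathbb E_z\big[1_{J_s}(z)\,\mathbb E_{v\sim z}|f_s(v)-\bar f_s|^2\big]=\mathcal C_s+\mathcal U_s.\tag{5}$$
We also have the identity
$$Ah(z)=(1-q_s(z))\,u_s(z)-\mathbb E_{v\sim z}\big[1_{W_s}(v)\,(f_s(v)-Af_s(z))\big].$$
By Cauchy–Schwarz, the last term has length at most $\sqrt{q_s(z)c_s(z)}$. For $z\in J_s$, (4) now gives
$$|u_s(z)|^2\le8|Ah(z)|^2+8q(z)c_s(z).$$
Average over $z$, and apply the spectral bound and (5):
$$\mathcal U_s\le16\lambda^2(\mathcal C_s+\mathcal U_s)+8\mathcal B_s .$$
Since $16\lambda^2\le1/6$, it follows that $\mathcal U_s\le20\lambda^2\mathcal C_s+10\mathcal B_s$.

Each $z$ incurs total cost at most $K$ while it is in the core. Hence $\sum_s\mathcal C_s\le K$ and, by (4), $\sum_s\mathcal B_s\le3\lambda^2K$. On every transcript, therefore,
$$\sum_s\mathcal U_s\le50\lambda^2K.\tag{6}$$

**Step 3: A reference experiment.** Let $Q$ be the law of the transcript when observation $s$ has mean $\bar f_s$. Let $P_z'$ be the law when it has mean $Af_s(z)$ if $z\in J_s$, and mean $\bar f_s$ otherwise. By the chain rule and (6),
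$$\mathbb E_z\,\mathrm{KL}(Q\,\|\,P_z')=\tfrac12\,\mathbb E_Q\sum_s\mathcal U_s\le25\lambda^2K.$$
Pinsker's and Jensen's inequalities give $\mathbb E_z\mathrm{TV}(Q,P_z')\le\tau:=4\lambda\sqrt K$.

Say that $z$ *leaves* in the first round $s$ with $z\notin J_s$. Let $\mathcal E_z$ be the event that $z$ leaves and belongs to $O_s$ in that round. The experiments $P_z$ and $P_z'$ coincide until $z$ leaves, and leaving is decided before that round's observation. Consequently,
$$\mathrm{TV}(P_z,P_z')\le P_z'(z\notin J_T),\qquad P_z'(\mathcal E_z)=P_z(\mathcal E_z).$$
Markov's inequality gives $\mathbb E_zP_z(\mathcal E_z)\le\bar c/K$. Thus $\mathbb E_zQ(\mathcal E_z)\le\bar c/K+\tau$.

On a fixed transcript, let $e$ be the fraction of vertices for which $\mathcal E_z$ holds. A vertex that leaves in a regular round without $\mathcal E_z$ has $q(z)>1/2$. By (4), such vertices form a fraction at most $6\lambda^2\le1/16$.

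If an irregular round occurs, consider the first one. More than $m/8$ vertices lie in $O_s$. Each of them either satisfies $\mathcal E_z$ or is one of the exceptional vertices just counted, so $e\ge1/16$. Whether or not an irregular round occurs, the fraction of vertices outside $J_T$ is therefore at most $16e+6\lambda^2$.

Combining these bounds,
$$\mathbb E_z\mathrm{TV}(P_z,Q)\le\mathbb E_zQ(z\notin J_T)+2\tau\le16(\bar c/K+\tau)+6\lambda^2+2\tau .$$
This is the claimed inequality. ∎

### A.3 All Blocks

Let $Z$ be uniform on $L^k$. Given $Z$, draw $X_{ij}\sim Z_j$ independently for all $i\le N$ and $j\le k$. Teacher $i$ holds a fixed function of $X_i=(X_{i1},\dots,X_{ik})$.

**Lemma 4.** Suppose $\lambda^2\le1/96$. Let $\Gamma:\mathbb R^V\times L\to[0,1]$ satisfy $\mathbb E_z\Gamma(a,z)\le\eta$ for every $a$. For every $\kappa>0$, the output $y$ of any sum aggregator with budget $\rho$ satisfies
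$$\Pr\Big[\frac1k\sum_j\Gamma(y^{(j)},Z_j)\ge\kappa\Big]\le\sqrt{\frac{\rho N}8}+\frac1\kappa\Big(\eta+88\Big(\frac{\lambda^2\rho N^2}{2k}\Big)^{1/3}+6\lambda^2\Big).$$

*Proof.* Divide release $s$ by $\sigma_s$, so that its noise is standard. Regard the encoders as functions of $X_i$, and put
$$F_s(x)=\frac1{\sigma_s}\sum_i\mathbb E_{\omega_i}\phi_{s,i}(x,\omega_i).$$
Let $X$ have the law of one teacher's votes given $Z$. In the *ideal* experiment, release $s$ is $\mathbb E_{X\mid Z}F_s(X)+\mathcal N(0,I)$.

**Step 1: Passing to the ideal experiment.** Fix $Z$ and the seed. Compare the ideal transcript with the real transcript conditioned on all $(X_i,\omega_i)$. By the chain rule, $\mathrm{KL}(\text{ideal}\,\|\,\text{real})$ is half the expected sum of squared differences between the means of the releases.

This expectation is over the ideal transcript, which does not depend on the pairs $(X_i,\omega_i)$. When we average over these pairs, the difference in round $s$ is a sum of $N$ independent centered vectors. Each has second moment at most $\sigma_s^{-2}$. So the average divergence is at most
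$$\mathbb E\sum_s\frac N{2\sigma_s^2}\le\frac{\rho N}4 .$$
By Pinsker's inequality and convexity, the two joint laws of $Z$, the seed, and the transcript are within total variation $\sqrt{\rho N/8}$. From now on we work in the ideal experiment.

**Step 2: Sharing the variance.** For each block $j$, define
$$f_{s,j}(v)=\mathbb E_{X_{-j}\mid Z_{-j}}F_s(v,X_{-j}).$$
Given the earlier releases, this function does not depend on $Z_j$. Release $s$ has mean $Af_{s,j}(Z_j)$. After conditioning on $Z_{-j}$ and the seed, we therefore have the experiment of Appendix A.2. Denote its costs by $c_{s,j}$.

Given $Z$, the coordinates of $X$ are independent. The centered functions $f_{s,j}(X_j)-Af_{s,j}(Z_j)$ are thus the projections of $F_s(X)$ onto mutually orthogonal subspaces. By Bessel's inequality, on every run,
$$\sum_s\sum_jc_{s,j}(Z_j)\le\sum_s\frac{N^2}{\sigma_s^2}\le\frac{\rho N^2}2 .$$
The expected cost of a random block is at most $c_*=\rho N^2/(2k)$.

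Under the law $Q$ of Lemma 3, the output is independent of $Z_j$, so the expectation of $\Gamma(y^{(j)},Z_j)$ is at most $\eta$. Apply Lemma 3 with $K=(c_*/\lambda)^{2/3}$, and average over $j$, $Z_{-j}$, and the seed. This gives
$$\mathbb E\,\frac1k\sum_j\Gamma(y^{(j)},Z_j)\le\eta+88(\lambda^2c_*)^{1/3}+6\lambda^2 .$$
Markov's inequality and Step 1 finish the proof. ∎

### A.4 Proof of Theorem 2

For $u\in V$, define $b_u(v)=\max\{t+1-\operatorname{dist}(u,v),0\}$. This function is 1-Lipschitz, bounded by $t+1$, and supported on the ball of radius $t$ about $u$. Every such ball has at most $2D^t$ vertices.

**Part (a).** Let $\kappa=1-C/(t+1)>0$, and choose
$$D=\Big\lfloor\Big(\frac{\kappa m}{80(t+1)}\Big)^{1/t}\Big\rfloor .\tag{7}$$
Take $m_0$ large enough that $D\ge384/\kappa$. Then $\lambda^2=4/D\le1/96$ and $6\lambda^2\le\kappa/10$.

Let the codeword have blocks $e_{Z_j}$, and let teacher $i$ have blocks $e_{X_{ij}}$. Adjacent vertices satisfy $\|e_u-e_v\|_W\le1$, so this is always an instance. Define
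$$\Gamma(a,z)=\max\Big\{1-\frac{\|a-e_z\|_W}{t+1},\,0\Big\}.$$

We first bound $\mathbb E_z\Gamma(a,z)$ for an arbitrary $a\in\mathbb R^V$. Since $\|e_z\|_W=t+1$, we have $\Gamma(a,\cdot)=0$ if $\|a\|_W>2(t+1)$. Otherwise, the test function $\frac12\operatorname{sign}(a)$ shows that $\|a\|_1\le4(t+1)$. The test function $b_z$ gives
$$\|a-e_z\|_W\ge t+1-\langle b_z,a\rangle .$$
Hence $\Gamma(a,z)\le\sum_{v:\operatorname{dist}(z,v)\le t}|a_v|$. Averaging over $z$,
$$\mathbb E_z\Gamma(a,z)\le4(t+1)\cdot\frac{2D^t}m\le\frac\kappa{10}.$$

If the output has error at most $C$ in the norm (1), then its average block error is at most $C$. In that case, $\frac1k\sum_j\Gamma(y^{(j)},Z_j)\ge\kappa$.

Now suppose that
$$\rho N\le1\qquad\text{and}\qquad\rho N^2\le\frac{kD}2\Big(\frac\kappa{880}\Big)^3 .$$
Lemma 4 bounds the success probability by $\sqrt{1/8}+3/10<2/3$, which contradicts distortion $C$. So one of these two inequalities fails. By (7), $D$ is at least $(d/k)^{1/t}$ times a positive constant depending only on $C$. This proves (2).

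**Part (b).** Let $t=\lfloor2C\rfloor$ and $\kappa=1$, and choose $D$ and $m_0$ as above. The codebook consists of all vectors with blocks $b_{u_1},\dots,b_{u_k}$, where $u_j\in V$. Note that
$$\|b_u-b_v\|_\infty=\min\{\operatorname{dist}(u,v),\,t+1\}.$$
Let the codeword have blocks $b_{Z_j}$, and let teacher $i$ have blocks $b_{X_{ij}}$. This is always an instance in $\ell_\infty$.

Put $\Gamma(a,z)=1$ if $\|a-b_z\|_\infty\le C$, and $\Gamma(a,z)=0$ otherwise. Since $2C<t+1$, any two vertices with $\Gamma(a,\cdot)=1$ are within graph distance $t$. Thus $\mathbb E_z\Gamma(a,z)\le2D^t/m\le1/10$. An output with error at most $C$ has $\Gamma=1$ in every block. Lemma 4 now gives (2) exactly as in part (a). ∎
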